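\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assmp}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Fone}{\mathcal{F}_1}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\kernel}{\mathsf{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\kf}[1]{\lVert #1\rVert_{(k)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Adaptive control beyond kernels: stable feature learning at optimal cost}
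\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel adaptive control achieves asymptotic tracking when the unknown dynamics lies in a reproducing kernel Hilbert space, with total error bounded in terms of the squared Hilbert norm. Boffi, Tu, and Slotine asked whether such a guarantee can survive when the features are learned, in particular over the Banach space $\Fone$ of infinitely wide neural networks. We show that it can, and we determine the price. We construct an explicit law that achieves global asymptotic tracking for every uncertainty in $\Fone$, with no excitation condition, robustifying term, or prior bound on the norm. For one hidden layer and any Lipschitz activation, the error bound is the kernel bound with the $\Fone$ norm in place of the Hilbert norm, multiplied by the \emph{logarithm} of the dimension. More generally, suppose that a feature has $p$ weights and that each output depends on them through $k$ linear forms at each state, a description that covers networks of any depth. The factor is then of order $k(1+\log(p/k))$. Both factors are optimal among causal laws of the same gain. By contrast, every kernel law has unbounded worst-case error on the unit ball of $\Fone$ in dimension six or more. A randomized version reaches any prescribed tolerance with a finite network that is redrawn finitely many times. The law requires global optimization over a single feature, and we do not claim a polynomial running time.
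\end{abstract}

\section{Introduction}

The classical stability proof in adaptive control rests on a cancellation between the model error and the derivative of a storage function. This cancellation is available when the model is linear in its parameters. \citet{bts} showed that it persists in a reproducing kernel Hilbert space (RKHS), and that random features turn the resulting nonparametric law into a practical algorithm.

A kernel fixes its features in advance. A neural network can move its features toward the directions that matter, and this lets it avoid the curse of dimensionality on targets where kernels cannot \citep{barron,bach}. Boffi et al.\ therefore also tested a gradient law that adapts the hidden layer. It tracked somewhat better than the random feature law, but many learning rates made the loop unstable. They asked whether it can be modified to guarantee stability, and they proposed extending the theory to the space $\Fone$ of mixtures of neurons (see their Sections 7.3 and 8).

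The difficulty is that a finite network is a singular measure on the space of neurons. It has no square-integrable density, and its entropy relative to a diffuse prior is infinite. The quadratic and entropic storage functions are thus infinite at the very targets of interest.

We construct a storage function that is finite on all of $\Fone$. Each neuron receives a Gaussian seed and maximizes its correlation with the past error, perturbed by that seed. The covariance of the perturbation is itself adapted, through a convex program with a matrix logarithm as its penalty. The optimality condition of this program prevents the population of neurons from reacting too strongly in any direction. As a result the cancellation is exact, the gain is bounded, and the dimension enters only through a logarithm.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} sets up the problem. The law and the main theorem appear in Section~\ref{sec:main}. Section~\ref{sec:lower} gives matching lower bounds and a separation from kernels, and Section~\ref{sec:random} treats finite width. All proofs are in the appendices.

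\section{Related Work and Summary of Contributions}
\label{sec:related}

\paragraph{Nonlinear parameterizations}
Stable adaptation is known under monotonicity \citep{tyukin} or convexity \citep{annaswamy}. For multilayer networks, the usual approach linearizes in the weights and dominates the remainder by feedback. This yields ultimate boundedness \citep{lewis}, or asymptotic tracking with a sliding-mode term \citep{patil}. Mirror descent changes the geometry of adaptation \citep{bs}, and for linear parameterizations it can give logarithmic dependence on dimension \citep{boveiri}. \citet{bayraktar} study the regret of a mean-field gradient flow on data generated by a diffusion. Our main result, Theorem~\ref{thm:main}, gives asymptotic tracking and a sharp finite error bound throughout $\Fone$, with no remainder to dominate. We know of no earlier closed-loop result of this kind.

\paragraph{Online learning}
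In discrete time and without a plant, sequential complexities give nonconstructive regret bounds for networks \citep{rst,bdr}, and regret bounds are known to yield abstract mirror maps \citep{sst}. Closest to our rates is the work of \citet{dmm}. For realizable online regression with $r$ ReLU units in dimension $n$, they prove a total squared loss of $O(r^2\log^4n)$ and a lower bound of $\Omega(r^2\log(n/r^2))$. Part (i) of our Theorem~\ref{thm:lower} is a closed-loop counterpart of their lower bound, and the appearance of a logarithm should be credited to them. Our upper bound attains a single logarithm with an explicit law, for every Lipschitz activation and for vector outputs.

\paragraph{Perturbed leaders}
Our neurons follow a perturbed leader \citep{kv}. The interpretation of perturbation as smoothing of a potential is from \citet{abernethy}. \citet{agh} and \citet{sn} showed that linear perturbations also stabilize nonconvex Lipschitz objectives, with bounds polynomial in the number of parameters. Matrix logarithms are familiar from matrix exponentiated gradient methods \citep{tsuda}. The new ingredients are the optimized covariance and the curvature bound of Theorem~\ref{thm:potential}. One step of its proof is the logarithmic--arithmetic mean inequality of \citet{hk}.

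\paragraph{Approximation}
The separation from kernels adapts the orthogonality argument of \citet{barron} to a feedback loop. The finite-width algorithm uses a deadzone as in \citet{sanner} and \citet{bts}. It differs from a random feature method in that the sampling distribution is learned.

\section{Problem Formulation}
\label{sec:problem}

\paragraph{Adaptive control}
We use the matched uncertainty model of \citet{bts}. The state $x\in\R^n$ and an observed error $e\in\R^{n_e}$ obey
\begin{equation}\label{eq:plant}
\dot x=f(x,t)+g(x,t)\big(u(x,t)-h(x)\big),\qquad
\dot e=f_e(e,t)+g_e(x,t)\big(u(x,t)-h(x)\big).
\end{equation}
The function $h:\R^n\to\R^d$ is unknown, and $u$ should make $x$ track a bounded reference $x_d$. The basic example is $e=x-x_d$.

\paragraph{Adaptive prediction}
Boffi et al.\ reduce adaptive prediction to \eqref{eq:plant}, with the estimator as the state, the measured trajectory as the reference, and $g_e=I$. We therefore state our results only for control.

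\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the induced operator norm, and $\kf{\cdot}$ for the sum of the $k$ largest singular values. The weights of a feature range over a nonempty compact subset $\Theta$ of the unit ball of $\R^p$. The space $C(\Theta)$ carries the supremum norm. For $F\in C(\Theta)$ and a measure $\nu$, put $|F|_+=\max\{0,\max_\Theta F\}$ and $\nu(F)=\int F\,d\nu$.

\subsection{Assumptions}
The conditions on the plant are essentially those of \citet{bts}.

\begin{assmp}[Regularity]\label{a:plant}
The maps $f,g,f_e,g_e$ are continuous, locally Lipschitz in their first argument, and bounded on bounded sets uniformly in $t$. There is a nondecreasing function $r_x$ such that, from the given initial condition and under any input, $\sup_{t\le T}\norm{e(t)}\le R$ implies $\norm{x(T)}\le r_x(R)$. Moreover, $e(t)\to0$ implies $x(t)-x_d(t)\to0$.
\end{assmp}

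\begin{assmp}[Nominal stability]\label{a:lyap}
There are a $C^1$ function $Q(e,t)$ and class-$\mathcal K_\infty$ functions $q_1,q_2,\rho$ with
\[
q_1(\norm e)\le Q(e,t)\le q_2(\norm e),\qquad \nabla Q^\T f_e+\partial_tQ\le-\rho(\norm e).
\]
Both $\nabla Q$ and $\partial_tQ$ are bounded on bounded sets uniformly in $t$.
\end{assmp}

The learning signal, the initial energy, and the \emph{cost} of a trajectory are
\[
c(t)=g_e(x(t),t)^\T\nabla Q(e(t),t),\qquad Q_0=Q(e(0),0),\qquad \cost=\int_0^\infty\rho(\norm{e(t)})\,dt .
\]
Next we describe the features.

\begin{mydef}
Let $1\le k\le p$. A function $G:\Theta\to[-1,1]$ is a \emph{$k$-ridge} if there is an orthogonal projector $P$ of rank at most $k$ such that $|G(\theta)-G(\theta')|\le\norm{P(\theta-\theta')}$ for all $\theta,\theta'$.
\end{mydef}

\begin{assmp}[Features]\label{a:feat}
The known map $\Phi:\R^n\times\Theta\to\R^d$ is continuous. There is a continuous $\Lambda:\R^n\to(0,\infty)$ such that $v^\T\Phi(x,\cdot)/\Lambda(x)$ is a $k$-ridge for every $x$ and every unit vector $v$. The projector may depend on $x$ and $v$.
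\end{assmp}

The class $\Fone$ consists of the functions $h=\int\Phi(\cdot,\theta)\,d\nu(\theta)$ with $\nu$ a finite nonnegative measure, and $\norm h_{\Fone}$ is the least mass of such a $\nu$. The minimum exists by weak compactness. If the features are closed under negation, as in the first example below, this is the usual variation norm.

\begin{ex}[One hidden layer]\label{ex:shallow}
Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$, and let $\bar x=(x,1)$. Put $\Phi(x,\theta)=a\,\sigma(w^\T\bar x)$, where $\theta=(a,w)/\sqrt2$ and $\norm a,\norm w\le1$. Then $v^\T\Phi$ depends only on $v^\T a$ and $w^\T\bar x$. Assumption~\ref{a:feat} holds with $p=n+d+1$, $k=2$, and $\Lambda(x)=2\norm{\bar x}$. For the ReLU this is the vector-valued version of the space $\Fone$ of \citet{bach}.
\end{ex}

\begin{ex}[Any depth]\label{ex:deep}
Let $\Phi(x,\theta)=\varphi(W\bar x,\vartheta)$ with $\varphi$ locally Lipschitz. Here $W\in\R^{r\times(n+1)}$ is the first layer, $\vartheta\in\R^{r'}$ collects all later layers, and $\theta=(W,\vartheta)$ is scaled to lie in the unit ball. Assumption~\ref{a:feat} holds with $k=r+r'$ and $p/k\le n+1$. The weight $\Lambda$ is determined by local bounds and Lipschitz constants of $\varphi$. Similarly, every locally Lipschitz parameterization satisfies the assumption with $k=p$.
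\end{ex}

Faster adaptation can reduce the cost, so laws should be compared at equal speed.

\begin{mydef}[Gain]
An input has \emph{gain $\gamma$} if, for all $x$ and all $s\le t$,
\begin{equation}\label{eq:gain}
\norm{u(x,t)-u(x,s)}\le\gamma\Lambda(x)\int_s^t\Lambda(x(\tau))\norm{c(\tau)}\,d\tau .
\end{equation}
\end{mydef}

A gradient law with learning rate $\gamma$ has gain $\gamma$ as long as $\Lambda$ bounds the Jacobian in the weights. So does the kernel law $u(x,t)=-\gamma\int_0^t\kernel(x,x(\tau))c(\tau)\,d\tau$, with $\Lambda(x)=\norm{\kernel(x,x)}^{1/2}$. For $h$ in the associated RKHS $\calH$, the proof in \citet{bts} gives
\begin{equation}\label{eq:kernelbound}
\cost\le Q_0+\frac{1}{2\gamma}\norm h_{\calH}^2 .
\end{equation}
Our aim is the sharp analogue of \eqref{eq:kernelbound} in $\Fone$.

\section{Nonparametric adaptive control with learned features}
\label{sec:main}

Throughout, we use the constants
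\[
D=1+\log(p/k),\qquad \kappa=1+\tfrac43k,\qquad L=5\kappa D\le12\,k\big(1+\log(p/k)\big).
\]

\subsection{A smooth potential}
The controller will keep a score $F(\theta)$ for each feature. We need a way to turn the score into a distribution that concentrates near the best features, yet changes slowly when a ridge is added to the score. Let $Z\sim N(0,I_p)$, let $\calA$ be the set of symmetric matrices with $\sqrt{k/p}\,I\preceq A\preceq I$, and define
\begin{equation}\label{eq:S}
S(F)=\min_{A\in\calA}\ \E\max_{\theta\in\Theta}\Big\{F(\theta)+\tfrac1{\sqrt k}\,\theta^\T AZ-2\,\theta^\T(\log A)\theta\Big\}.
\end{equation}

\begin{thm}[Curvature bound]\label{thm:potential}
The function $S$ is convex and $1$-Lipschitz on $C(\Theta)$, and
\begin{equation}\label{eq:range}
\max F\le S(F)\le\max F+D .
\end{equation}
For any minimizing $A$, the maximizer $\theta_F(Z)$ in \eqref{eq:S} is almost surely unique, and its law $\mu_F$ is the G\^ateaux derivative of $S$ at $F$. For every $k$-ridge $G$ and every $s\in\R$,
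\begin{equation}\label{eq:smooth}
S(F+sG)\le S(F)+s\,\mu_F(G)+\tfrac23\,k\,s^2 .
\end{equation}
\end{thm}

\paragraph{Why the covariance is adapted}
The mechanism is easiest to see in one direction. Let $M$ be the variance of the perturbation, $\Sigma$ the second moment of the weights, and $H$ the average sensitivity of the weights to the perturbation. The curvature of $S$ along a ridge is at most $H$. Sensitive weights must be spread out, and Gaussian integration by parts gives $H^2M\le\Sigma$. Raising $M$ increases the objective at rate $H/2$ through the noise, and lowers it at rate $\Sigma/M\ge H^2$ through the logarithm. At a minimum where $M$ can still be raised, this forces $H\le1/2$, whatever the dimension. The proof carries out this argument for matrices that do not commute.

\subsection{Unknown norm}
To avoid a prior bound on $\norm h_{\Fone}$, we let the total mass adapt as well. Put $b(F,m)=\max\{0,\ mS(F/m)-2Dm\}$ for $m>0$, and $b(F,0)=|F|_+$. Define
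\begin{equation}\label{eq:Psi}
\Psi(F)=\frac1{2\kappa}\min_{m\ge0}\big\{b(F,m)^2+Dm^2\big\},\qquad
\nu_F=\frac{b(F,m)}{\kappa}\,\mu_{F/m},
\end{equation}
where $m$ in the second formula is the minimizer, and $\nu_F=0$ if $m=0$.

\begin{prop}[Storage function]\label{prop:Psi}
The function $\Psi$ is convex and locally Lipschitz, with $\Psi(0)=0$. Its G\^ateaux derivative is $\nu_F$, which depends weakly continuously on $F$. Furthermore:
\begin{enumerate}[(i)]
\item $\Psi(F)\ge|F|_+^2/(2L)$ and $\nu_F(\Theta)\le5|F|_+/L$;
\item $|\nu_{F+sG}(G')-\nu_F(G')|\le|s|$ for all $k$-ridges $G,G'$ and all $s\in\R$.
\end{enumerate}
\end{prop}

\subsection{Main result}

\begin{thm}[Convergence and cost]\label{thm:main}
Let Assumptions~\ref{a:plant}, \ref{a:lyap}, and~\ref{a:feat} hold, let $h\in\Fone$, and let $\gamma>0$. Apply the input
\begin{equation}\label{eq:law}
u(x,t)=\int_\Theta\Phi(x,\theta)\,d\nu_{F_t}(\theta),\qquad
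F_t(\theta)=-\gamma\int_0^tc(\tau)^\T\Phi(x(\tau),\theta)\,d\tau .
\end{equation}
Then the closed loop has a solution. Every maximal solution is defined for all $t\ge0$, has bounded $x$ and $e$, and satisfies $x(t)-x_d(t)\to0$. The input has gain $\gamma$, and for all $t\ge0$,
\begin{align}
Q(e(t),t)+\int_0^t\rho(\norm{e(\tau)})\,d\tau&\le Q_0+\frac{L}{2\gamma}\norm h_{\Fone}^2,\label{eq:mainbound}\\
\norm{u(\cdot,t)}_{\Fone}&\le10\big(\norm h_{\Fone}^2+2\gamma Q_0/L\big)^{1/2}.\label{eq:massbound}
\end{align}
\end{thm}

\paragraph{Dimension and depth}
In Example~\ref{ex:shallow} we have $L=O(\log(n+d))$, so \eqref{eq:mainbound} extends \eqref{eq:kernelbound} to $\Fone$ at the price of one logarithm. In Example~\ref{ex:deep} we have $L=O(k\log(n+1))$, and every network of the given architecture has norm at most one. The input is then an ensemble of deep networks in which all layers adapt, and the loop is stable for every learning rate. For an arbitrary Lipschitz parameterization, $L=O(p)$.

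\paragraph{Relation to the gradient law}
Suppose that $\Phi$ is smooth, freeze $A$ and $m$, and follow a nondegenerate interior maximizer. Differentiating its first-order condition gives
\[
\dot\theta=-\gamma\big(4m\log A-\nabla^2F_t(\theta)\big)^{-1}\nabla_\theta\Phi(x,\theta)^\T c .
\]
This is the gradient law of \citet{bts} with a positive definite preconditioner. In \eqref{eq:law} a neuron may also jump to a better maximum, while the average over seeds moves continuously. This interpretation is not used in the proofs.

\paragraph{Complexity}
Like the kernel input, $F_t$ is an integral over the past trajectory. The pair $(mA,m)$ solves a finite-dimensional convex program. Evaluating its objective, and sampling from $\nu_{F_t}$, requires global maximization over a single feature. This is the type of oracle used by \citet{bach} for offline learning in $\Fone$, and no efficient implementation is known in general.

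\section{Lower bounds}
\label{sec:lower}

We test optimality on a single-input plant. Let $x=(z,y)\in\R^{n-1}\times\R$ and $x_d=(z_d,0)$, and consider
\begin{equation}\label{eq:test}
\dot z=\dot z_d-\lambda(z-z_d),\qquad \dot y=-\lambda y+u(x,t)-h(z),\qquad x(0)=x_d(0)=0 .
\end{equation}
Take $e=x-x_d$, $Q=\frac12\norm e^2$, and $\rho(r)=\lambda r^2$. Then $z=z_d$, $c=y$, $Q_0=0$, and $\cost=\lambda\int_0^\infty y^2\,dt$.

\begin{mydef}\label{def:adm}
A law is \emph{$\Gamma$-admissible} if $u(\cdot,t)$ is determined by the state and reference on $[0,t]$ together with an independent random seed,\footnote{We assume that closed-loop solutions exist. If they are not unique, we select continuations causally.} and if, for $\norm z\le1$, $y\in\R$, and $s\le t$,
\[
|u((z,0),t)-u((z,0),s)|\le\Gamma\int_s^t|c(\tau)|\,d\tau,\qquad |u((z,y),t)-u((z,0),t)|\le\lambda|y| .
\]
\end{mydef}

The first inequality bounds the adaptation gain. The second prevents the law from replacing learning with high proportional gain. Memory, computation, and the form of the model are unrestricted. With features that depend only on $z$, the law \eqref{eq:law} is admissible with $\Gamma=\gamma\max_{\norm z\le1}\Lambda^2$, which is $8\gamma$ in Example~\ref{ex:shallow}.

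\begin{thm}[Optimality]\label{thm:lower}
Let $\lambda\ge\sqrt\Gamma$ and $B>0$. In each case below, every $\Gamma$-admissible law incurs the stated cost for some $h$ with $\norm h_{\Fone}\le B$ and some smooth reference with $\norm{z_d}\le1$ and $\norm{\dot z_d}\le2\Gamma/\lambda$.
\begin{enumerate}[(i)]
\item For ReLU features and $n\ge3$, with an $h$ that has two neurons,
\[
\E\,\cost\ge\frac{\lfloor\log_2(n-1)\rfloor}{1024}\,\frac{B^2}{\Gamma}.
\]
\item For any $2\le k\le p$, there is a feature map with $n=3$, chosen independently of the law and satisfying Assumption~\ref{a:feat} with $\Lambda=\max\{1,\norm z\}$, for which
\[
\E\,\cost\ge c_0\,k\big(1+\log(p/k)\big)\frac{B^2}{\Gamma},
\]
where $c_0>0$ is universal.
\end{enumerate}
\end{thm}

Thus $L$ has the right order for ReLU networks, and also over the whole class of features allowed by Assumption~\ref{a:feat}. Particular architectures may admit smaller factors. Kernels, on the other hand, admit no finite factor.

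\begin{prop}[Separation from kernels]\label{prop:kernel}
Let $\lambda\ge\sqrt\gamma$, and apply the kernel law to \eqref{eq:test} with any continuous positive semidefinite kernel in $z$ such that $\kernel(z,z)\le1$. For every integer $\ell\ge12$ there are an $h$ in the unit ball of the ReLU space $\Fone$ and a reference as in Theorem~\ref{thm:lower} such that $\cost\ge c_n\ell^{\,n-5}/\gamma$, where $c_n>0$ depends only on $n$. In particular, the worst-case cost is infinite for $n\ge6$.
\end{prop}

\section{Randomized adaptive control}
\label{sec:random}

We now replace the mixture in \eqref{eq:law} by a network of width $K$, in the setting of Example~\ref{ex:shallow}. We also allow $h$ to lie near $\Fone$ rather than in it.

\subsection{Deadzone and redrawing}
Fix a deadzone level $\Delta>0$ and a norm bound $\bar B>0$. Put $\omega(q)=\min\{1,\max\{0,q/\Delta-1\}\}$ and
\[
\bar V=Q_0+\frac{L\bar B^2}{2\gamma},\qquad R=q_1^{-1}(\bar V+3\Delta),\qquad X=\{x:\norm x\le r_x(R)\},\qquad\bar\Lambda=\max_X\Lambda .
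\]
Let $\bar c>0$ bound $\norm{g_e^\T\nabla Q}$ for $x\in X$, $\norm e\le R$, and $t\ge0$. Set
\[
\varepsilon=\frac{\rho(q_2^{-1}(\Delta))}{3\bar c},\qquad
\bar m=10\big(\bar B^2+2\gamma Q_0/L\big)^{1/2},\qquad
N=\Big\lceil\frac{2\gamma\bar\Lambda^2\bar V}{\varepsilon^2}\Big\rceil .
\]
The score evolves by $\dot F_t=-\gamma\,\omega(Q)\,c^\T\Phi(x,\cdot)$ from $F_0=0$. The applied input $\hat u$ starts at zero. Each time $\gamma\bar\Lambda^2\int_0^t\omega(Q)\norm c\,d\tau$ reaches a new positive multiple of $\varepsilon/2$, we draw fresh independent $\theta_1,\dots,\theta_K$ from the normalization of $\nu_{F_t}$ and set
\[
\hat u(x)=\frac{\nu_{F_t}(\Theta)}{K}\sum_{i=1}^K\Phi(x,\theta_i),
\]
with $\hat u=0$ if $\nu_{F_t}=0$. Between these times the network is held fixed.

\subsection{Adaptive control at finite width}

\begin{thm}[Finite width]\label{thm:random}
Let Assumptions~\ref{a:plant} and~\ref{a:lyap} hold. Let $h$ be locally Lipschitz, with $\sup_X\norm{h-\bar h}\le\varepsilon$ for some $\bar h$ satisfying $\norm{\bar h}_{\Fone}\le\bar B$. Let $\delta\in(0,1)$ and
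\[
K\ge\Big(\frac{2\bar m\bar\Lambda}{\varepsilon}\Big)^2\Big(4+\sqrt{\log(N/\delta)}\Big)^2 .
\]
With probability at least $1-\delta$, the solution exists for all $t\ge0$, the state stays in $X$, the network is redrawn at most $N$ times, and $\limsup_{t\to\infty}\norm{e(t)}\le q_1^{-1}(\Delta)$.
\end{thm}

For given $\bar m$ and $\bar\Lambda$, there are $O(\varepsilon^{-2}\log(n+d))$ redraws over the infinite horizon, and the width is $\varepsilon^{-2}$ up to a logarithm of that number. A dictionary fixed in advance needs $\varepsilon^{-\Omega(n)}$ features, as $\varepsilon\to0$, just to approximate the ReLU unit ball \citep{barron}.

\section{Conclusions and future directions}

Learning the features is compatible with the stability guarantee of kernel adaptive control. For one hidden layer it costs a logarithm of the dimension, and in general it costs a factor $k(1+\log(p/k))$. Two questions remain. The first is computational: for which uncertainties can local search replace the global maximization in \eqref{eq:S}? The second concerns the unmodified Wasserstein gradient flow, whose closed-loop stability our results neither prove nor refute.

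\appendix

\section{Preliminary results}

\begin{lemma}\label{lem:touch}
Let $\psi:\R\to\R$ be continuous.
\begin{enumerate}[(i)]
\item If $\psi$ is convex and $\psi(t)\le\psi(0)+lt+o(t)$ as $t\to0$, then $\psi'(0)=l$.
\item If for each $s$ there is an $l_s$ with $\psi(s+t)\le\psi(s)+l_st+Ct^2/2+o(t^2)$ as $t\to0$, then $\psi(s)-Cs^2/2$ is concave.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the one-sided derivatives satisfy $l\le\psi'_-(0)\le\psi'_+(0)\le l$. For (ii), fix $\epsilon>0$ and let $\chi(s)=\psi(s)-(C+\epsilon)s^2/2$. If $\chi$ were not concave, then $\chi$ minus one of its chords would have an interior minimum $s$. There $\chi(s+t)+\chi(s-t)-2\chi(s)\ge0$ for small $t$, whereas the hypothesis bounds this by $-\epsilon t^2+o(t^2)$. Hence $\chi$ is concave, and we let $\epsilon\to0$.
\end{proof}

For $M\succ0$, let $R_r=(M+rI)^{-1}$ and
\[
\calD_M(Y)=\int_0^\infty R_rYR_r\,dr .
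\]
This map is the derivative of the matrix logarithm at $M$. It preserves the semidefinite order, is self-adjoint for the trace inner product, and satisfies $\calD_M(M)=I$.

\begin{lemma}\label{lem:matrix}
For symmetric $H$ and $M\succ0$, we have $\kf H^2\le k\,\kf{\calD_M(HMH)}$.
\end{lemma}
\begin{proof}
Let $Y=\calD_M(H)M$. For vectors $\alpha,\beta$, the Cauchy--Schwarz inequality gives
\[
\alpha^\T Y\beta=\int_0^\infty\big\langle M^{1/2}HR_r\alpha,\ M^{1/2}R_r\beta\big\rangle\,dr
\le\big(\alpha^\T\calD_M(HMH)\alpha\big)^{1/2}\norm\beta .
\]
Hence $YY^\T\preceq\calD_M(HMH)$, and so $\kf Y^2\le k\kf{YY^\T}\le k\kf{\calD_M(HMH)}$.

It remains to show that $\kf H\le\kf Y$. This is an instance of the inequality of \citet{hk}, and we include a proof. Choose a basis in which $M=\diag(\exp(2s_i))$, and put $\bar Y=(Y+Y^\T)/2$. Since
\[
\calD_M(H)_{ij}=H_{ij}\,\frac{2(s_i-s_j)}{\exp(2s_i)-\exp(2s_j)},
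\qquad\text{we have}\qquad
H_{ij}=\frac{\tanh(s_i-s_j)}{s_i-s_j}\,\bar Y_{ij},
\]
with limiting values when $s_i=s_j$. The expansion
\[
\frac{\tanh s}{s}=\sum_{j\ge0}\frac{2}{s^2+\pi^2(j+1/2)^2}
\]
shows that $\tanh(s)/s=\E\exp(\mathrm i\tau s)$, where the law of $\tau$ is a mixture of Laplace laws. Thus $H=\E[U_\tau\bar YU_\tau^*]$ for the unitary matrices $U_\tau=\diag(\exp(\mathrm i\tau s_j))$. Because $\kf\cdot$ is a unitarily invariant norm, $\kf H\le\kf{\bar Y}\le\kf Y$.
\end{proof}

\section{Omitted proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:potential}}
Write $J(F,A)$ for the expectation in \eqref{eq:S}.

\paragraph{Elementary properties}
The function $J$ is continuous and is $1$-Lipschitz in $F$. The matrix logarithm is operator concave, so $J$ is jointly convex. Since $\calA$ is compact and convex, the minimum is attained and $S$ is convex and $1$-Lipschitz. For the lower bound in \eqref{eq:range}, insert a maximizer of $F$ and use $\E Z=0$ and $\log A\preceq0$. For the upper bound, take $A=\sqrt{k/p}\,I$ and use $\E\norm Z\le\sqrt p$.

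Fix a minimizing $A$. The function $\xi\mapsto\max_\theta\{F(\theta)+\theta^\T\xi-2\theta^\T(\log A)\theta\}$ is convex, and every maximizing $\theta$ is a subgradient. It is differentiable almost everywhere and $AZ$ has a density, so the maximizer is almost surely unique. By Danskin's theorem and dominated convergence,
\[
S(F+sG)\le J(F+sG,A)=S(F)+s\mu_F(G)+o(s)\qquad\text{for all }G\in C(\Theta).
\]
Lemma~\ref{lem:touch}(i) identifies $\mu_F$ as the derivative of $S$. In particular, it does not depend on the minimizer chosen.

\paragraph{Smoothing}
Let $\pi$ be a probability measure with support $\Theta$. Define $J_\epsilon$ and $S_\epsilon$ by replacing $\max_\theta\{\cdot\}$ with $\epsilon\log\int\exp(\cdot/\epsilon)\,d\pi$. As $\epsilon\downarrow0$, the function $J_\epsilon(F,\cdot)$ increases to $J(F,\cdot)$, uniformly on $\calA$ by Dini's theorem. Hence $S_\epsilon\to S$ pointwise. We will show that $s\mapsto S_\epsilon(F+sG)-\frac23ks^2$ is concave for every $k$-ridge $G$. The same then holds for $S$, which gives \eqref{eq:smooth}.

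Fix an arbitrary $F$ and a minimizer $A$ of $J_\epsilon(F,\cdot)$. We have $S_\epsilon(F+sG)\le J_\epsilon(F+sG,A)$, with equality at $s=0$. By Lemma~\ref{lem:touch}(ii), it is enough to prove
\begin{equation}\label{eq:goal}
\partial_s^2J_\epsilon(F+sG,A)\big|_{s=0}\le\tfrac43k .
\end{equation}
Put $M=A^2/k$. The constraint on $A$ is equivalent to $I/p\preceq M\preceq I/k$, and $J_\epsilon(F,A)=\E\varphi(\xi)$, where $\xi\sim N(0,M)$ and
\[
\varphi(\xi)=\epsilon\log\int\exp\Big(\frac{F(\theta)+\theta^\T\xi-\theta^\T\log(kM)\theta}{\epsilon}\Big)d\pi(\theta).
\]
Let $\langle\cdot\rangle_\xi$, $\mathrm{Var}_\xi$, and $\mathrm{Cov}_\xi$ refer to the probability measure obtained by normalizing this integrand. Then $\nabla\varphi=\langle\theta\rangle_\xi$ and $\nabla^2\varphi=\epsilon^{-1}\mathrm{Cov}_\xi(\theta)$. Set
\[
H=\E\nabla^2\varphi(\xi)\succeq0,\qquad\Sigma=\E\langle\theta\theta^\T\rangle_\xi,\qquad\text{so that }\tr\Sigma\le1 .
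\]
A variance is half the mean squared difference of two independent copies. If $P$ is the projector of $G$, it follows that $\mathrm{Var}_\xi(G)\le\tr(P\,\mathrm{Cov}_\xi(\theta))$. Therefore
\begin{equation}\label{eq:second}
\partial_s^2J_\epsilon(F+sG,A)\big|_{s=0}=\epsilon^{-1}\E\,\mathrm{Var}_\xi(G)\le\tr(PH)\le\kf H .
\end{equation}

\paragraph{Integration by parts}
Gaussian integration by parts gives $\E[\nabla\varphi(\xi)\xi^\T]=HM$. Expanding $\E[(\nabla\varphi-H\xi)(\nabla\varphi-H\xi)^\T]\succeq0$ and then applying Jensen's inequality, we obtain
\begin{equation}\label{eq:stein}
HMH\preceq\E[\nabla\varphi\nabla\varphi^\T]\preceq\Sigma .
\end{equation}

\paragraph{Optimality of the covariance}
The objective depends on $M$ through the law of $\xi$ and through $\log(kM)$. By the heat equation for the Gaussian density, its gradient in $M$ is
\[
\Xi=\tfrac12H-\calD_M(\Sigma).
\]
Write $\Xi=\Xi_+-\Xi_-$ for its positive and negative parts, and let $\Pi$ project onto the range of $\Xi_-$. The matrix $M'=\Pi/k+(I-\Pi)/p$ is feasible, so first-order optimality gives
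\[
0\le\tr\big(\Xi(M'-M)\big)=-\tr\big(\Xi_+(M-I/p)\big)-\tr\big(\Xi_-(I/k-M)\big).
\]
Both traces on the right are nonnegative, so both vanish. In particular $M\Pi=\Pi/k$, and hence $\Pi\calD_M(\Sigma)\Pi=k\Pi\Sigma\Pi$. It follows that
\[
\tr\Xi_-=-\tr(\Pi\Xi\Pi)=k\tr(\Pi\Sigma)-\tfrac12\tr(\Pi H)\le k .
\]
By \eqref{eq:stein}, $\calD_M(HMH)\preceq\calD_M(\Sigma)\preceq\frac12H+\Xi_-$. Lemma~\ref{lem:matrix} now yields
\[
\kf H^2\le k\big(\tfrac12\kf H+k\big),\qquad\text{so}\qquad\kf H\le\tfrac{1+\sqrt{17}}4\,k<\tfrac43k .
\]
Together with \eqref{eq:second}, this proves \eqref{eq:goal}.\qed

\subsection{Proof of Proposition~\ref{prop:Psi}}
By \eqref{eq:range},
\[
\max\{0,\max F-2Dm\}\le b(F,m)\le\max\{0,\max F-Dm\}.
\]
Thus $b$ is continuous up to $m=0$. It is jointly convex, because $mS(F/m)$ is the perspective of $S$. Hence $\Psi$ is convex, and the minimizer $m$ exists and is unique. Minimizing with each of the two bounds in place of $b$ gives
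\begin{equation}\label{eq:sandwich}
\frac{|F|_+^2}{1+4D}\le2\kappa\Psi(F)\le\frac{|F|_+^2}{1+D}.
\end{equation}
So $\Psi(0)=0$, and $\Psi$ is locally bounded and therefore locally Lipschitz. Since $D\ge1$, we also get $\Psi(F)\ge|F|_+^2/(2L)$.

Let $m$ be the minimizer and write $b=b(F,m)$. For $m,t>0$, convexity and $S(0)\le D$ give
\[
(m+t)S\big(F/(m+t)\big)\le mS(F/m)+tD .
\]
Hence $b(F,m+t)\le\max\{0,b-Dt\}$, and by \eqref{eq:range} this also holds when $m=0$. Optimality of $m$ then gives $b^2+Dm^2\le(b-Dt)^2+D(m+t)^2$. Letting $t\downarrow0$, we find
\begin{equation}\label{eq:bm}
b\le m .
\end{equation}
By \eqref{eq:sandwich}, $m\le|F|_+/D$. Thus $\nu_F(\Theta)=b/\kappa\le5|F|_+/L$, which completes (i).

Suppose that $m>0$, and put $\mu=\mu_{F/m}$. For $G\in C(\Theta)$, Theorem~\ref{thm:potential} gives $b(F+sG,m)\le|b+s\mu(G)+o(s)|$. If $G$ is a $k$-ridge, the $o(s)$ term can be replaced by $2ks^2/(3m)$. Keeping $m$ fixed in \eqref{eq:Psi}, we get $\Psi(F+sG)\le\Psi(F)+s\nu_F(G)+o(s)$ for general $G$, and for ridges
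\[
\Psi(F+sG)\le\Psi(F)+s\nu_F(G)+\frac{s^2}{2\kappa}\Big(\mu(G)^2+\frac{4k}3\,\frac bm\Big)+O(|s|^3).
\]
By \eqref{eq:bm} and $|G|\le1$, the expression in parentheses is at most $\kappa$. If instead $m=0$, then $|F|_+=b=0$ by \eqref{eq:bm}, and $\Psi(F+sG)\le s^2\norm G_\infty^2/(2\kappa)$. In both cases, Lemma~\ref{lem:touch} shows that $\nu_F$ is the G\^ateaux derivative, and that $\Psi(F+sG)-s^2/2$ is concave in $s$ for every $k$-ridge $G$.

If $F_j\to F$, then the measures $\nu_{F_j}$ have bounded mass. Every weak limit point is a subgradient of $\Psi$ at $F$, and so equals $\nu_F$. This proves weak continuity.

For (ii), consider the convex $C^1$ function $(s,t)\mapsto\Psi(F+sG+tG')$. Each of its mollifications has a positive semidefinite Hessian with diagonal entries at most one. The mixed derivative is therefore at most one in absolute value. Passing to the limit, the derivative in $t$ is $1$-Lipschitz in $s$, which is (ii).\qed

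\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Local existence}
The closed loop is a differential equation for $(x,e,F)$ in $\R^n\times\R^{n_e}\times C(\Theta)$. Its right-hand side is continuous by Proposition~\ref{prop:Psi}. It maps bounded sets to relatively compact sets, because $\nu_F$ has bounded mass on bounded sets and $\dot F$ is a continuous function of the finite-dimensional pair $(x,c)$. Peano's theorem holds for such fields, by Schauder's fixed point theorem. So a local solution exists from every point.

\paragraph{Lyapunov function}
Let $B=\norm h_{\Fone}$ and write $h=\int\Phi\,d\nu^*$ with $\nu^*(\Theta)=B$. Define
\begin{equation}\label{eq:W}
W(F)=\Psi(F)-\nu^*(F)+\frac{LB^2}2\ \ge\ \frac{(|F|_+-LB)^2}{2L},
\end{equation}
where the inequality uses Proposition~\ref{prop:Psi}(i). Since $\Psi$ is locally Lipschitz and G\^ateaux differentiable, the chain rule applies along any solution:
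\[
\frac{d}{dt}W(F_t)=(\nu_{F_t}-\nu^*)(\dot F_t)=-\gamma\,c^\T\big(u(x,t)-h(x)\big).
\]
Assumption~\ref{a:lyap} gives $\dot Q\le-\rho(\norm e)+c^\T(u-h)$. Hence $V=Q+W(F_t)/\gamma$ satisfies $\dot V\le-\rho(\norm e)$, with $V(0)=Q_0+LB^2/(2\gamma)$. Integrating proves \eqref{eq:mainbound} on the interval of existence. By \eqref{eq:W},
\[
|F_t|_+\le LB+\sqrt{2L\gamma V(0)}\le2\sqrt{2L\gamma V(0)}.
\]
Proposition~\ref{prop:Psi}(i) then gives $\nu_{F_t}(\Theta)\le10\sqrt{2\gamma V(0)/L}$, which is \eqref{eq:massbound}.

\paragraph{Global existence and convergence}
The error is bounded by \eqref{eq:mainbound}, the state by Assumption~\ref{a:plant}, and the input by \eqref{eq:massbound}. Thus $\dot x$, $\dot e$, and $\dot F$ are bounded. A solution on a finite interval therefore has a limit at the endpoint and can be continued, so maximal solutions are global. The function $\rho(\norm{e(t)})$ is integrable and uniformly continuous. Barbalat's lemma gives $e(t)\to0$, and hence $x(t)-x_d(t)\to0$.

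\paragraph{Gain}
By Assumption~\ref{a:feat}, $F_t-F_s$ is a uniform limit of Riemann sums $\sum_j\alpha_jG_j$, where each $G_j$ is a $k$-ridge and $\sum_j|\alpha_j|\to\gamma\int_s^t\Lambda(x(\tau))\norm{c(\tau)}\,d\tau$. Apply Proposition~\ref{prop:Psi}(ii) to one term at a time, with $G'=v^\T\Phi(x,\cdot)/\Lambda(x)$. Passing to the limit by weak continuity and maximizing over unit vectors $v$ gives \eqref{eq:gain}.\qed

\section{Omitted proofs for Section~\ref{sec:lower}}

\subsection{The cost of visiting a point}
Let $\tau=\lambda/\Gamma$ and $t_j=3(j-1)\tau$. Fix a smooth $\chi:[0,3]\to[0,1]$ that vanishes near the endpoints, equals one on $[1,2]$, and has $|\chi'|\le2$. Given finitely many points $z_j$ in the unit ball, use the reference
\[
z_d(t)=\chi\big((t-t_j)/\tau\big)\,z_j\qquad\text{for }t\in[t_j,t_{j+1}],
\]
and $z_d=0$ afterward. It satisfies the bounds in Theorem~\ref{thm:lower}.

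\begin{lemma}\label{lem:slot}
Let $\lambda\ge\sqrt\Gamma$ and $r_j=u((z_j,0),t_j)-h(z_j)$. Every $\Gamma$-admissible law satisfies
\[
\lambda\int_{t_j}^{t_{j+1}}y^2\,dt\ge\frac{r_j^2}{64\Gamma}.
\]
\end{lemma}
\begin{proof}
Put $Y=(\int_{t_j}^{t_{j+1}}y^2\,dt)^{1/2}$. On the middle third of the interval we have $z=z_j$, so admissibility gives
\[
|\dot y+\lambda y-r_j|\le\lambda|y|+\Gamma\sqrt{3\tau}\,Y .
\]
Multiply by $\sin(\pi(t-t_j-\tau)/\tau)$, integrate over that third, and integrate the $\dot y$ term by parts. By Cauchy--Schwarz,
\[
\frac{2\tau}\pi|r_j|\le\sqrt{\frac\tau2}\Big(\frac\pi\tau+2\lambda\Big)Y+\frac{2\tau}\pi\,\Gamma\sqrt{3\tau}\,Y .
\]
Since $\tau=\lambda/\Gamma$ and $1/\tau\le\lambda$, we get $|r_j|\le\big(\pi(\pi+2)/\sqrt8+\sqrt3\big)\sqrt{\Gamma\lambda}\,Y\le8\sqrt{\Gamma\lambda}\,Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\eta_1,\eta_2,\dots$ be independent fair bits. We will construct a random $h$, constants $\delta_j$, and unit vectors $z_j$ depending only on $\eta_1,\dots,\eta_{j-1}$, such that
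\begin{equation}\label{eq:tree}
h(sz_j)=s\,\eta_j\delta_j\qquad\text{for }0\le s\le1 .
\end{equation}
Up to time $t_j$, the signals $z_d$ and $h(z_d)$ then depend only on the earlier bits. So $u((z_j,0),t_j)$ is independent of $\eta_j$, and $\E r_j^2\ge\delta_j^2/4$. By Lemma~\ref{lem:slot}, some realization of the bits has
\begin{equation}\label{eq:treebound}
\E\,\cost\ge\frac1{256\Gamma}\sum_j\delta_j^2,
\end{equation}
where the remaining expectation is over the seed of the law.

\paragraph{A random unit vector}
Fix integers $q,T\ge1$ and a code of $2^r$ words in $\{\pm1\}^q$, labelled by $r$-bit strings. Start with $2^T$ matrices, called blocks, each with $q$ columns and with all columns jointly orthonormal. Perform $T$ stages. At a stage with $\ell$ blocks, pair them in a fixed order. For each pair $(U,U')$, read $r$ new bits, let $\zeta$ be the corresponding codeword, and replace the pair by $(U+U'\diag(\zeta))/\sqrt2$. Orthonormality is preserved. When one block $U$ remains, set $\theta^*=U\mathbf1/\sqrt q$.

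By backward induction, at a stage with $\ell$ blocks we have $\theta^*=\sum_UUs_U/\sqrt{q\ell}$ for sign vectors $s_U\in\{\pm1\}^q$. Moreover, a pair with codeword $\zeta$ satisfies
\begin{equation}\label{eq:pair}
(U^\T\theta^*,\,U'^\T\theta^*)\in E_\zeta:=\big\{(s,\diag(\zeta)s)/\sqrt{q\ell}\ :\ s\in\{\pm1\}^q\big\}.
\end{equation}

\paragraph{Part (i)}
Work in $\R^{n-1}$ with $q=r=1$ and $T=\lfloor\log_2(n-1)\rfloor$, labelling $\zeta=-1$ by $0$ and $\zeta=1$ by $1$. Let $h(z)=\frac B2|\theta^{*\T}z|$. This is a sum of two ReLU units and has norm at most $B$. For the pair $(U,U')$ take $z_j=(U+U')/\sqrt2$. By \eqref{eq:pair}, condition \eqref{eq:tree} holds with $\delta_j=\frac B2\sqrt{2/\ell}$. Each stage has $\ell/2$ pairs and so contributes $B^2/4$ to $\sum_j\delta_j^2$. Now apply \eqref{eq:treebound}.

\paragraph{Part (ii)}
Let $\Theta$ be the unit ball of $\R^p$, and take $q=\lfloor k/2\rfloor\ge k/3$ and $T=\lfloor\log_2(p/q)\rfloor\ge D/2$. A greedy packing and Hoeffding's inequality give at least $\exp(q/8)>1$ words at pairwise Hamming distance at least $q/4$. We may thus take $r\ge\max\{1,q/12\}$. At a stage with $\ell$ blocks, distinct sets $E_\zeta$ are at distance at least $\ell^{-1/2}$, because each coordinate where the codewords differ adds $4/(q\ell)$ to the squared distance.

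For the $i$th bit read by a pair $(U,U')$, let $E$ be the union of the sets $E_\zeta$ whose label has $i$th bit zero, and put
\[
G(\theta)=\min\big\{\ell^{-1/2},\ \operatorname{dist}\big((U^\T\theta,U'^\T\theta),E\big)\big\}.
\]
This is a $k$-ridge determined by earlier bits, and $G(\theta^*)$ equals $\ell^{-1/2}$ times the bit in question. Only finitely many such ridges arise over all bit strings. Assign them distinct unit vectors $z_G\in\R^2$. Choose Lipschitz functions $\chi_G$ from the circle to $[0,1]$, with disjoint supports and $\chi_G(z_G)=1$. Define
\[
\Phi(z,\theta)=\norm z\sum_G\chi_G(z/\norm z)\,G(\theta),\qquad\Phi(0,\theta)=0 .
\]
This map satisfies Assumption~\ref{a:feat} with $\Lambda=\max\{1,\norm z\}$. Let $h=B\Phi(\cdot,\theta^*)$, and let $z_j=z_G$ for the ridge $G$ of the $j$th bit. Then \eqref{eq:tree} holds with $\delta_j=B\ell^{-1/2}$. Each stage reads $r\ell/2$ bits, so
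\[
\sum_j\delta_j^2=\frac{rTB^2}{2}\ge\frac{kDB^2}{144}.
\]
The claim follows from \eqref{eq:treebound}.\qed

\subsection{Proof of Proposition~\ref{prop:kernel}}
The kernel law is admissible with $\Gamma=\gamma$. Put $n'=n-1$, and let $z$ be uniform on $[0,1/\sqrt{n'}]^{n'}$. The $N=\ell^{n'}$ functions
\[
\phi_\alpha(z)=\sqrt2\cos\big(2\pi\sqrt{n'}\,\alpha^\T z\big),\qquad\alpha\in\{1,\dots,\ell\}^{n'},
\]
are orthonormal. For smooth $\psi$ and $|s|\le1$, Taylor's formula reads
\[
\psi(s)=\psi(-1)+\psi'(-1)(s+1)_++\int_{-1}^1\psi''(t)(s-t)_+\,dt .
\]
Hence each $\phi_\alpha$ agrees on the unit ball with a function of $\Fone$ norm at most $C_n\ell^2$.

By Bessel's inequality, $\sum_\alpha\norm{\E[\kernel(\cdot,z)\phi_\alpha(z)]}_\calH^2\le\E\,\kernel(z,z)\le1$. So there is an $\alpha$ such that $|\E[v(z)\phi_\alpha(z)]|\le\norm v_\calH/\sqrt N$ for all $v\in\calH$. Put $\epsilon=1/(C_n\ell^2)$, and choose $h$ with $\norm h_{\Fone}\le1$ that equals $\epsilon\phi_\alpha$ on the unit ball. Along the closed loop,
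\[
\frac d{dt}\Big(\frac{y^2}2+\frac{\norm{u(\cdot,t)}_\calH^2}{2\gamma}\Big)=-\lambda y^2-yh(z)\le\frac{\epsilon^2}{2\lambda},
\]
so $\norm{u(\cdot,t_j)}_\calH^2\le3j\epsilon^2$. For $j\le N/12$, the coefficient of $u(\cdot,t_j)$ along $\phi_\alpha$ is therefore at most $\epsilon/2$ in absolute value. Take the $z_j$ to be independent copies of $z$. Then $\E r_j^2\ge\epsilon^2/4$ for these $j$. By Lemma~\ref{lem:slot}, some realization has $\cost\ge\lfloor N/12\rfloor\epsilon^2/(256\gamma)\ge c_n\ell^{\,n-5}/\gamma$.\qed

\section{Omitted proofs for Section~\ref{sec:random}}

\subsection{Uniform sampling error}
We use the following inequality of \citet[Corollary 4]{maurer}. If $\psi:\R^2\to\R$ is $C$-Lipschitz, $(f_1,f_2)$ ranges over a class of $\R^2$-valued functions, and the $\epsilon_i,\epsilon_i'$ are independent signs, then
\[
\E\sup_f\sum_i\epsilon_i\,\psi\big(f_1(\theta_i),f_2(\theta_i)\big)\le\sqrt2\,C\ \E\sup_f\sum_i\big(\epsilon_if_1(\theta_i)+\epsilon_i'f_2(\theta_i)\big).
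\]

\begin{lemma}\label{lem:sample}
In Example~\ref{ex:shallow}, let $\theta_1,\dots,\theta_K$ be independent with law $\mu$. With probability at least $1-\delta'$,
\[
\sup_{x\in X}\Big\lVert\frac1K\sum_i\Phi(x,\theta_i)-\int\Phi(x,\theta)\,d\mu\Big\rVert\le\frac{\bar\Lambda}{\sqrt K}\Big(4+\sqrt{\log(1/\delta')}\Big).
\]
\end{lemma}
\begin{proof}
Let $\varrho=\max_X\norm{\bar x}=\bar\Lambda/2$. For a unit vector $v$ we have $v^\T\Phi=\psi(\varrho\,v^\T a,\,w^\T\bar x)$, where $\psi(s,t)=s\sigma(t)/\varrho$. This function is $\sqrt2$-Lipschitz on $[-\varrho,\varrho]^2$, and we extend it to $\R^2$ by clipping its arguments. By symmetrization and Maurer's inequality, the expected supremum is at most
\[
\frac{4\varrho}K\,\E\Big(\Big\lVert\sum_i\epsilon_ia_i\Big\rVert+\Big\lVert\sum_i\epsilon_i'w_i\Big\rVert\Big)\le\frac{4\bar\Lambda}{\sqrt K}.
\]
Changing one sample changes the supremum by at most $\bar\Lambda/K$, so McDiarmid's inequality gives the claim.
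\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}
Between draws, the equations for $(x,e)$ are locally Lipschitz and have a unique solution. Let $u(\cdot,t)=\int\Phi\,d\nu_{F_t}$. The proof of \eqref{eq:gain} applies to $u$ with $\omega(Q)c$ in place of $c$. Call a draw \emph{good} if $\sup_X\norm{\hat u-u(\cdot,t)}\le\varepsilon/2$ at the time it is made. Initially $\hat u=u=0$.

Consider the time up to the first bad draw, and while $\norm e\le R$. During this time $x\in X$, and the redrawing rule and the gain bound give $\sup_X\norm{\hat u-u(\cdot,t)}\le\varepsilon$. Let $\Omega(q)=\int_0^q\omega$, so that $q-2\Delta\le\Omega(q)\le q$. Let $W$ be as in \eqref{eq:W} for $\bar h$, and put $V=\Omega(Q)+W(F_t)/\gamma\ge0$. Then $V(0)\le\bar V$, and between draws
\[
\dot V\le\omega(Q)\big[-\rho(\norm e)+c^\T(\hat u-u)+c^\T(\bar h-h)\big]\le-\bar c\,\varepsilon\,\omega(Q).
\]
The last step holds because $\omega(Q)>0$ implies $Q>\Delta$, and hence $\rho(\norm e)\ge3\bar c\varepsilon$.

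This inequality has three consequences. First, $Q\le\bar V+2\Delta$, so $\norm e$ never reaches $R$. Second, $\nu_{F_t}(\Theta)\le\bar m$, exactly as in the proof of \eqref{eq:massbound}. Third,
\[
\int\omega(Q)\norm c\,dt\le\bar c\int\omega(Q)\,dt\le\bar V/\varepsilon,
\]
so at most $2\gamma\bar\Lambda^2\bar V/\varepsilon^2\le N$ draws are triggered.

The first bad draw, if there is one, is therefore among the first $N$. Given a past in which all draws were good, Lemma~\ref{lem:sample} and the choice of $K$ show that the next draw is bad with probability at most $\delta/N$. Hence all draws are good with probability at least $1-\delta$. On that event $x$ and $e$ stay bounded and there are finitely many draws, so the solution is global. The function $\omega(Q(e(t),t))$ is integrable, and it is uniformly continuous because $\dot Q$ is bounded. Barbalat's lemma gives $\omega(Q)\to0$. Thus $\limsup_tQ\le\Delta$, and $\limsup_t\norm{e(t)}\le q_1^{-1}(\Delta)$.\qed

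\end{document}
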